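# Cryo-EM recovery of generic low-dimensional atomic motions from second moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for continuous heterogeneity in cryo-EM begin by estimating the covariance of the molecular volumes. The covariance is usually treated as a linear summary, and the manifold of conformations is then sought by other means. We show that for generic low-dimensional motions of an atomic model, the first two moments already determine the manifold and the distribution on it. The molecule has $d$ degrees of freedom and consists of atoms with a common known profile and balanced weights (48 equal atoms suffice). If the poses are known and $d\le5$, no other ensemble of nonnegative superpositions of that profile has the same two moments. If the poses are unknown and uniform, the same holds for $d\le2$, up to rotating or reflecting each conformation. In both cases, order $\sigma^4$ centered, unpixelated images suffice for any fixed accuracy at white noise level $\sigma$, and this exponent is optimal. For generic polynomial motions on a semialgebraic manifold with a bounded density, the recovery is Hölder stable in the 3D second moment. Conversely, second moments never determine an atomic ensemble with a positive continuous density on an embedded manifold if $d\ge7$ (known poses) or $d\ge4$ (unknown poses). The respective cases $d=6$ and $d=3$ remain open.

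*Keywords*: single particle electron cryomicroscopy, continuous heterogeneity, covariance estimation, method of moments, sample complexity, identifiability

## 1. Introduction

A protein usually does its work by changing shape. A full structural description therefore consists of its conformations together with their probabilities. Single-particle electron cryomicroscopy (cryo-EM) gives access to this distribution because it records each molecule separately. However, each molecule is seen once, from one direction, and under heavy noise. Recovering a continuum of conformations from such data is the *continuous heterogeneity problem*.

At a high noise level $\sigma$, the cost of recovery is governed by moments. Estimating the $m$th moment of the images takes order $\sigma^{2m}$ of them, and two models whose lower moments agree cannot be distinguished with fewer [9, 10]. The first moment shows only a blurred average. The second is the first to register motion. In this paper we ask when it determines the motion completely.

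### 1.1. Covariance and manifold methods

When the poses are known, the covariance of the 3D volumes can be estimated consistently from their projections [2, 3]. Later work has made this computation faster [4, 5] and has studied nonparametric rates [6]. For arbitrary volumes, the covariance cannot determine the distribution. For example, a two-state ensemble and a continuum along a line segment can share a mean and a covariance.

Moscovich, Halevi, Andén and Singer [1] use the covariance to assign low-resolution coordinates to each image. From these they build a graph Laplacian, and they expand the conformations in its eigenvectors, with coefficients called spectral volumes. Their analysis assumes that the coordinates preserve the manifold. It also retains an error that does not decrease with the number of images, because each coordinate vector comes from one noisy image. Gilles and Singer [4] address this noise by deconvolving the density of the coordinates. Other approaches match the entire distribution of the images [7, 8]. All of these draw on information beyond the second moment to recover the conformational distribution.

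### 1.2. Recovery from second moments

For a rigid molecule in unknown uniform poses, the second moment leaves a family of orthogonal matrices undetermined [11]. Bendory, Khoo, Kileel, Mickelin and Singer [13] removed this ambiguity for a sum of point masses or Gaussians whose centers have distinct norms and are pairwise linearly independent. This lowers the sample complexity from $\sigma^6$ to $\sigma^4$, and it is the closest predecessor of our work. Edidin and Suresh [14] study configurations with repeated norms. Second moments also suffice for a single body under non-uniform rotations, in a model without projections [15].

These results concern one rigid structure. To our knowledge, no corresponding theorem is known for an unknown manifold of deforming structures.

### 1.3. Our contribution

We consider $K$ atoms with balanced weights, whose positions are smooth functions on a compact $d$-dimensional manifold. The distribution on the manifold is arbitrary. A property is *generic* if it holds after almost every polynomial perturbation of any given motion. We prove the following.

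1. **Uniqueness (Theorem 1).** A generic motion is determined by the second moment if $d\le5$ with known poses, or $d\le2$ with unknown uniform poses. In the latter case each conformation is determined up to $\mathrm O(3)$. The competing ensemble need not be atomic or lie on a manifold. Its volumes need only be nonnegative superpositions of the atomic profile.

2. **Sample complexity (Theorem 2).** In these cases, order $\sigma^4$ images suffice for any fixed accuracy, and the exponent cannot be lowered. The estimator is not told the manifold, its dimension, or the number of atoms.

3. **Polynomial rates (Theorem 3).** Suppose in addition that the motion is a generic polynomial on a semialgebraic manifold, the density is bounded, the poses are uniform, and the modulus of the transfer function is bounded below by a power law. Then $\sigma^4\,\mathrm{poly}(1/\epsilon)$ images give accuracy $\epsilon$.

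4. **A dimension barrier (Theorem 4).** For an embedded manifold with a positive continuous density, uniqueness always fails if $d\ge7$ with known poses, or $d\ge4$ with unknown poses. For $d\ge7$, at least order $\sigma^{d-2}$ images are needed, even if the manifold is given.

The second moment records which pairs of points in space are occupied at the same time. Pairs form a space of dimension six, or three modulo rotations. Below that dimension, the occupied pairs define a sparse graph. We show that its only large cliques are parts of true conformations, and a quadratic certificate then excludes every other nonnegative ensemble.

Several ingredients are borrowed. The certificate is a weighted form of the Motzkin–Straus inequality [16], similar to the dual certificates of minimum-trace factor analysis [17]. The vertex-by-vertex count follows Lovász and Yemini [18], and random orderings are used for a related rank bound by Villányi [19]. Our notion of genericity is that of [20]. The dimension barrier adapts the derivative counting of Hilbert and Ostrowski [21].

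**Remark 1.** These are statements about information. The constants depend on the motion and may be very large, and we do not claim that the estimators are computationally efficient. Generic perturbations do not preserve bond lengths exactly. A constrained motion is covered when it satisfies the deterministic condition of Assumption 2.

Section 2 describes the model. Section 3 introduces the graph, the certificate and the estimator. Section 4 states the results, which are proved in Appendix A.

## 2. Problem formulation

### 2.1. Forward model

Let $B$ be the closed unit ball of $\mathbb R^3$. A *volume* is a Borel probability measure $x$ on $B$. The corresponding potential is $x$ convolved with a fixed radial atomic profile. Volumes form a compact space under the Wasserstein distance $W_1$. An *ensemble* is a Borel probability measure $\nu$ on this space.

The images are
$$
y_s=P_{R_s}x_s+\sigma\varepsilon_s\quad(s=1,\dots,n),\qquad P_Rx=\int h(\,\cdot-\Pi Ru)\,dx(u).
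$$
The volumes $x_s\sim\nu$, the poses $R_s\in\mathrm{SO}(3)$ and the standard Gaussian white noises $\varepsilon_s$ on $\mathbb R^2$ are all independent. The map $\Pi$ discards the third coordinate. The real, nonzero function $h\in L^2(\mathbb R^2)$ combines the projected atomic profile with the point spread function. Both $h$ and $\sigma\ge1$ are known. There are no in-plane shifts, and the images are not pixelated.

Write $\hat x(\xi)=\int e^{-i\xi\cdot u}dx(u)$ and identify $k\in\mathbb R^2$ with $(k,0)\in\mathbb R^3$. The Fourier slice theorem reads
$$
\widehat{P_Rx}(k)=\hat h(k)\,\hat x(R^{-1}k). \tag{1}
$$

### 2.2. Inverse problem

We treat two settings together, using a group $G$, a map $q$ and a dimension $D$.

**Known poses.** The $R_s$ are observed and are drawn from a known density on $\mathrm{SO}(3)$. We set
$$G=\{I\},\qquad q(u,v)=(u,v),\qquad D=6.$$

**Unknown poses.** The $R_s$ are uniform and unobserved. We set
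$$G=\mathrm O(3),\qquad q(u,v)=(|u|^2,|v|^2,u\cdot v),\qquad D=3.$$

In both settings $q$ takes values in $\mathbb R^D$. Two ordered pairs are related by an element of $G$ exactly when they have the same value of $q$. We measure error by
$$
\mathcal W(\nu,\nu')=\inf\ \mathbb E\min_{g\in G}W_1(x,gx'),
$$
where the infimum is over couplings of $x\sim\nu$ and $x'\sim\nu'$. Ensembles at distance zero are called *equivalent*. With known poses, this means that they are equal.

The *pair measure* of an ensemble is
$$
C_\nu=\int\!\!\int_G(gx)\otimes(gx)\,dg\,d\nu(x),
$$
where $dg$ is the Haar probability measure. Its marginal $\bar x_\nu$ is the $G$-averaged mean volume. With known poses, $C_\nu$ is the covariance plus $\bar x_\nu\otimes\bar x_\nu$. The following fact is essentially contained in [2, 11, 12].

**Lemma 1.** *Two ensembles have the same pair measure if and only if their clean images have the same second moment. With known poses, this moment is taken conditionally on the pose, for almost every pose. In that case the first moments also agree.*

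### 2.3. Atomic motions

Let $\mathcal M\subset\mathbb R^p$ be a compact smooth $d$-dimensional manifold, possibly disconnected or with boundary and corners. Let $\mu$ be a Borel probability measure on it. A *motion* is a smooth map $a=(a_1,\dots,a_K):\mathcal M\to B^K$. Given positive weights that sum to one, put
$$
x_t=\sum_{j=1}^Kw_j\,\delta_{a_j(t)} .
$$
The true ensemble $\nu_*$ is the law of $x_t$ for $t\sim\mu$, and $C_*$ is its pair measure.

**Assumption 1** (Balanced weights). $\sum_jw_j^2\ge48\max_jw_j^2$.

For equal weights this says that $K\ge48$.

Fix $L\ge77$, and let $\mathcal P$ be the space of polynomial maps $\mathbb R^p\to(\mathbb R^3)^K$ of degree at most $L$. A property holds for *generic motions* if, for every smooth $a^0$, it holds for $a=a^0+c$ for Lebesgue-almost every $c\in\mathcal P$ such that $a$ takes values in $B^K$. The degree bound is used only to interpolate arbitrary values at 78 distinct points.

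## 3. Methods

### 3.1. The graph of occupied pairs

Fix a set $T\subset\mathcal M$. A pair $(u,v)$ is an *edge* if
$$
q(u,v)=q(a_i(t),a_j(t))\quad\text{for some }t\in T\text{ and }i\ne j.
$$
We call $(t,i,j)$ a *witness* of the edge. A *clique* is a set of points in which any two distinct points form an edge.

**Assumption 2** (Pair rigidity). There is a Borel set $T$ with $\mu(T)=1$ such that:

- (R1) every edge has exactly one witness;
- (R2) every clique of 13 points is contained in $\{ga_1(t),\dots,ga_K(t)\}$ for some $t\in T$ and $g\in G$.

Condition (R1) implies that the atoms of $x_t$ are distinct for $t\in T$, since otherwise $(t,i,j)$ and $(t,j,i)$ would witness the same edge. Hence no edge lies on the diagonal $\Delta$ of $B\times B$.

Both conditions are preserved when $T$ is replaced by a subset, so we take $T$ to be a countable union of compact sets. Let $E_{ij}$ be the set of edges whose witness has labels $(i,j)$, let $E$ be the union of these sets, and let $\tau(u,v)\in T$ be the parameter of the witness. The sets $E_{ij}$ are disjoint, Borel and $G$-invariant. The map $\tau$ is Borel, because it is continuous on the edges that come from a compact subset of $T$.

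### 3.2. A quadratic certificate

Under Assumption 1 there are numbers $b_j>0$ such that
$$
b_j\sum_{i\ne j}b_i=w_j^2,\qquad \frac{b_ib_j}{w_iw_j}\le\frac1{12}. \tag{2}
$$
We construct them in the proof of Lemma 2. Define a kernel $Y$ equal to $1$ on $\Delta$, to $-b_ib_j/(w_iw_j)$ on $E_{ij}$, and to $0$ elsewhere. Set
$$
\Phi(x)=\iint Y(u,v)\,dx(u)\,dx(v).
$$
The average of $\Phi$ over an ensemble depends only on its pair measure.

**Lemma 2.** *Under Assumptions 1 and 2, every clique has at most $K$ points. Let $x$ be a volume whose support is a clique. If the support has at most 12 points, then $\Phi(x)\ge1/144$. Otherwise $x=\sum_jz_jw_j\delta_{ga_j(t)}$ for some $t\in T$, $g\in G$ and $z_j\ge0$, and*
$$
\Phi(x)=\sum_{i<j}b_ib_j(z_i-z_j)^2\ \ge\ (\min_jb_j)^2\,\max_j|z_j-1|^2. \tag{3}
$$

Thus $\Phi$ is nonnegative on cliques and vanishes there only at true conformations.

### 3.3. Reconstruction by moment matching

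Let $(f_k)$ be an orthonormal basis of real $L^2(\mathbb R^2)$. With known poses, let $(\psi_\ell)$ be dense in the unit ball of $C(\mathrm{SO}(3))$. With unknown poses, use only $\psi\equiv1$. Enumerate the statistics
$$
\psi_\ell(R)\big(\langle y,f_k\rangle\langle y,f_{k'}\rangle-\sigma^2\delta_{kk'}\big)
$$
as $Z_1,Z_2,\dots$. Let $\bar Z_r$ be their sample means and $m_r(\nu)$ their expectations, which do not depend on $\sigma$. We define $\hat\nu$ as the first element of a fixed countable dense set of ensembles that minimizes
$$
\sum_r2^{-r}\,|m_r(\nu)-\bar Z_r| \tag{4}
$$
to within $1/n$.

## 4. Theory

### 4.1. Warmup: Disjoint trajectories

Suppose the poses are known and the map $(t,j)\mapsto a_j(t)$ is injective. An occupied point then identifies its conformation, so Assumption 2 holds with $T=\mathcal M$. This covers a rigid domain turning about an axis with its atoms on distinct circles. It also covers a shear of atoms at distinct heights, all of which move. These are atomic analogues of the two motions simulated in [1]. The mechanism is the same as that of anchor words in topic models [22].

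With equal weights, the rest of the argument is short. Almost every volume of a competing ensemble must be supported on the atoms of one conformation. If its masses are $c_1,\dots,c_K$, it contributes $\sum_jc_j^2\ge1/K$ to the diagonal of the pair measure. The true diagonal mass is $1/K$, so equality must hold and every $c_j$ is $1/K$.

For $d>3$, however, a point visited by an atom is typically visited in a continuum of conformations. With unknown poses only the norm of a point is meaningful, and the same difficulty arises at $d=2$. These cases require pairs and cliques.

### 4.2. Recovery from second moments

We now state the main result.

**Theorem 1** (Uniqueness). *Suppose Assumption 1 holds.*

*(a) Under Assumption 2, every ensemble $\nu$ with $C_\nu=C_*$ is equivalent to $\nu_*$.*

*(b) Let $d\le5$ with known poses, or $d\le2$ with unknown poses. For every $\mu$, generic motions satisfy Assumption 2, and hence the conclusion of (a).*

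The exceptional null set in (b) may depend on $\mu$. Taking $\mu$ to be the normalized volume measure gives a single null set that works for all distributions with a density. The case $d=0$ covers any finite number of generic discrete states.

The theorem determines every quantity defined by the clean ensemble modulo $G$. With known poses, this includes its Laplacian and its spectral volumes.

**Remark 2.** Normalizing the mass of a competing volume loses nothing. Mass is a linear functional, so matching the first two moments forces it to have mean one and variance zero.

**Remark 3.** With known poses, one may add an arbitrary rigid part, carried by a Borel set $A$ that the moving atoms almost surely avoid. For a competing ensemble, the mass of each Borel subset of $A$ has variance zero. The rigid part is therefore determined, and Theorem 1 applies to the normalized remainder.

### 4.3. Convergence of the reconstructed ensemble

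We say that a test *distinguishes* two ensembles if both of its error probabilities are at most $1/4$.

**Theorem 2** (Sample complexity). *Suppose Assumptions 1 and 2 hold.*

*(a) For every $\epsilon>0$ there is a constant $A_\epsilon$, independent of $\sigma\ge1$, such that $\mathbb E\,\mathcal W(\hat\nu,\nu_*)\le\epsilon$ whenever $n\ge A_\epsilon\sigma^4$.*

*(b) Distinguishing $\nu_*$ from any ensemble with the same $G$-averaged mean requires $n\ge c\sigma^4$, where $c>0$ depends only on $h$. If $\mu$ is not a point mass, the rigid ensemble concentrated at $\bar x_{\nu_*}$ is such an ensemble and is not equivalent to $\nu_*$.*

Recovering the entire distribution thus costs the same power of $\sigma$ as detecting that the molecule moves at all.

**Remark 4.** The lower bound also applies between generic atomic motions. Suppose an invertible affine symmetry $S$ of $(\mathcal M,\mu)$ moves almost every point, as a rotation of the circle does. Replacing $a_1$ by $a_1\circ S$ preserves the mean and acts on $\mathcal P$ by a linear bijection. For $d<D$, both motions therefore satisfy Assumption 2 generically. If their ensembles were equivalent, applying (R1) to atoms 2 and 3 would give $|a_1(St)|\in\{|a_j(t)|\}_j$ for almost every $t$. By Fubini's theorem, this fails generically.

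For polynomial motions, the dependence on the accuracy can also be controlled.

**Theorem 3** (Polynomial rates). *Suppose Assumption 1 holds, $d<D$, $\mathcal M$ is semialgebraic, and $\mu$ has a bounded density. For almost every motion $a\in\mathcal P$, there are constants $A_0,\gamma>0$ such that every ensemble $\nu$ satisfies*
$$
\mathcal W(\nu,\nu_*)\le A_0\,W_1(C_\nu,C_*)^\gamma. \tag{5}
$$
*Suppose further that the poses are uniform and that $|\hat h(k)|\ge c(1+|k|)^{-\lambda}$ for some $c,\lambda>0$. Then there is an estimator $\tilde\nu$, not depending on the motion, such that for $n\ge\sigma^4$,*
$$
\mathbb E\,\mathcal W(\tilde\nu,\nu_*)=O\big((\sigma^4/n)^{\gamma/(4\lambda+10)}\big).
$$

Inequality (5) also allows for small thermal vibrations. If an ensemble lies within $\mathcal W$-distance $\eta$ of $\nu_*$, its pair measure lies within $2\eta$ of $C_*$. Every ensemble with that pair measure is then within $O(\eta^\gamma)$ of $\nu_*$.

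### 4.4. Too many degrees of freedom

The last result needs neither genericity nor balanced weights.

**Theorem 4** (Dimension barrier). *Let $a$ be any motion. Suppose that on some nonempty open set $U\subset\mathcal M$, the measure $\mu$ dominates a positive multiple of the volume measure and $t\mapsto x_t$ is injective modulo $G$.*

*(a) If $d\ge7$ with known poses, or $d\ge4$ with unknown poses, then another distribution on $\mathcal M$ gives an inequivalent ensemble with the same pair measure. Distinguishing the two requires $n\ge c\sigma^6$.*

*(b) If $m\ge2$ and $d\ge2m+3$, the other distribution can be chosen so that all image moments of order at most $m$ agree in every pose. Distinguishing the two then requires $n\ge c\sigma^{2m+2}$.*

*The constants $c>0$ depend only on $h$ and $m$.*

Taking $m=\lfloor(d-3)/2\rfloor$ gives the bound $\sigma^{d-2}$ quoted in the introduction.

## 5. Conclusion

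For a generic atomic motion with balanced weights, the second moment contains the whole conformational distribution. This holds for up to five degrees of freedom with known poses, and up to two with unknown uniform poses. Nonnegativity is the only prior needed to extract the distribution, and no coordinates need to be assigned to individual particles. Once the dimension of the motion exceeds that of the space of pairs, second moments fail even when the manifold is known.

We have not decided the critical cases, $d=6$ with known poses and $d=3$ with unknown poses. It would also be valuable to verify pair rigidity for chains with fixed bond lengths, to allow in-plane shifts, and to find an efficient algorithm that is stable at experimental resolutions.

## References

[1] A. Moscovich, A. Halevi, J. Andén and A. Singer. Cryo-EM reconstruction of continuous heterogeneity by Laplacian spectral volumes. *Inverse Problems* 36, 2020.

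[2] E. Katsevich, A. Katsevich and A. Singer. Covariance matrix estimation for the cryo-EM heterogeneity problem. *SIAM J. Imaging Sci.* 8, 2015.

[3] J. Andén and A. Singer. Structural variability from noisy tomographic projections. *SIAM J. Imaging Sci.* 11, 2018.

[4] M. A. Gilles and A. Singer. Cryo-EM heterogeneity analysis using regularized covariance estimation and kernel regression. *PNAS* 122, 2025.

[5] R. Yadgar, R. R. Lederman and Y. Shkolnisky. SOLVAR: Fast covariance-based heterogeneity analysis with pose refinement for cryo-EM. arXiv:2602.17603.

[6] H. Yun, A. Caponera and V. M. Panaretos. Low-dose tomography of random fields and the problem of continuous heterogeneity. arXiv:2507.10220.

[7] H. Gupta, T. H. Phan, J. Yoo and M. Unser. Multi-CryoGAN: Reconstruction of continuous conformations in cryo-EM using generative adversarial networks. *ECCV Workshops*, 2020.

[8] D. Sanchez Espinosa, E. H. Thiede and Y. Yang. Cryo-EM as a stochastic inverse problem. arXiv:2509.05541.

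[9] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.

[10] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 2023.

[11] Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. *J. Theor. Biol.* 82, 1980.

[12] A. Balanov, T. Bendory and D. Edidin. Group-invariant moments under tomographic projections. arXiv:2604.08330.

[13] T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms. *PNAS* 120, 2023.

[14] D. Edidin and A. Suresh. Euclidean distance geometry and the orthogonal beltway problem. arXiv:2604.26030.

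[15] T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590.

[16] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[17] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[18] L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[19] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *J. Combin. Theory Ser. B*, 2025.

[20] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.

[21] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.

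[22] S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.

[23] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[24] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[25] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

[26] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

## Appendix A. Proofs

### A.1. Moments and the certificate

**Proof of Lemma 1.** With known poses, (1) shows that the second moment of $P_Rx$ has Fourier transform
$$
\hat h(k)\hat h(k')\,\hat C_\nu(R^{-1}k,R^{-1}k').
$$
Every pair of vectors is fixed by some reflection, so its averages over $\mathrm{SO}(3)$ and $\mathrm O(3)$ coincide. With unknown poses, the second moment is therefore given by the same expression, which then does not depend on $R$. Thus $C_\nu$ determines the second moment, and its marginal determines the first.

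Conversely, suppose the second moments agree. The function $(\hat C_\nu-\hat C_{\nu'})(R^{-1}k,R^{-1}k')$ is real analytic on the connected manifold $\mathrm{SO}(3)\times\mathbb R^4$. It vanishes on a set of positive measure, and hence everywhere. Any two frequencies lie in a plane through the origin, so $C_\nu=C_{\nu'}$. $\square$

**Proof of Lemma 2.** We first establish (2). Put $V=\sum_jw_j^2$. For $r\ge2\max_jw_j$, let $b_j(r)$ be the smaller root of $b(r-b)=w_j^2$. Then
$$w_j^2/r\le b_j(r)\le2w_j^2/r.$$
At $r=2\max_jw_j$ we have $\sum_jb_j\ge V/r\ge r$, while $\sum_jb_j<r$ for large $r$. By continuity, some $r$ satisfies $\sum_jb_j=r$. This gives the identity in (2), and also $r^2\ge V$. Hence
$$\frac{b_ib_j}{w_iw_j}\le\frac{4w_iw_j}{V}\le\frac1{12}.$$

Next let $Q$ be a clique with at least 13 points. Any two of its edges lie in a common subset of 13 points. By (R1) and (R2), they have the same parameter $t$, and they give a shared endpoint $u$ the same label $j(u)$. Distinct points have distinct labels, so $|Q|\le K$. Moreover,
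$$q(u,v)=q(a_{j(u)}(t),a_{j(v)}(t))\quad\text{for all distinct }u,v\in Q.$$
Configurations with equal Gram matrices differ by an orthogonal map. So in both settings, $u=ga_{j(u)}(t)$ for all $u\in Q$ and a single $g\in G$. Smaller cliques also have at most $K$ points, since $K\ge48$.

A volume supported on $Q$ therefore has the stated form, and
$$
\Phi(x)=\sum_jw_j^2z_j^2-\sum_{i\ne j}b_ib_jz_iz_j .
$$
By (2), this equals the sum in (3). Since $\sum_jw_jz_j=1$, we have $\min_jz_j\le1\le\max_jz_j$, which gives the inequality in (3).

Finally, suppose $x$ has at most 12 atoms, with masses $c_u$. Then $\sum_uc_u^2\ge1/12$, and
$$
\Phi(x)\ge\sum_uc_u^2-\frac1{12}\Big(1-\sum_uc_u^2\Big)\ge\frac1{144}.\qquad\square
$$

**Proof of Theorem 1(a).** The measure $C_*$ is concentrated on the $G$-invariant set $\Delta\cup E$. If $C_\nu=C_*$, the same is true of $x\otimes x$ for $\nu$-almost every $x$.

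Fix such an $x$ and draw an infinite independent sample from it. Almost surely, the distinct sample points form a clique and are dense in the support of $x$. A clique is finite, so the support is itself a clique. Lemma 2 now gives $\Phi\ge0$ almost everywhere. On the other hand,
$$
\int\Phi\,d\nu=\int Y\,dC_*=\int\Phi(x_t)\,d\mu(t)=0.
$$
Thus $\nu$-almost every $x$ equals $gx_t$ for some $g\in G$ and $t\in T$. By (R1), $t=t(x)$ is unique.

For every bounded Borel function $F$ on $\mathcal M$,
$$
w_1w_2\,F(t(x))=\iint_{E_{12}}F(\tau)\,dx\,dx .
$$
This shows that $t(x)$ is measurable and that its law is determined by the pair measure. The law is therefore $\mu$, and the coupling $(x,x_{t(x)})$ gives $\mathcal W(\nu,\nu_*)=0$. $\square$

### A.2. Generic motions

We need a transversality lemma and a counting lemma.

**Lemma 3.** *Let $\mathcal Z$ be a smooth manifold of dimension less than $m$. Let $F$ be a smooth map from an open subset of $\mathcal P\times\mathcal Z$ to $\mathbb R^m$, whose derivative in the $\mathcal P$ variable is everywhere surjective. For almost every $c$, the equation $F(c,z)=0$ has no solution.*

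*Proof.* The zero set is a submanifold of dimension $\dim\mathcal P+\dim\mathcal Z-m<\dim\mathcal P$. Its projection to $\mathcal P$ therefore has measure zero. If $\mathcal Z$ has boundary or corners, apply this argument to each stratum. $\square$

Color the edges of the complete graph on 13 vertices. Call a vertex *plain* if its 12 edges all have the same color. Let $k_\beta(v)$ be the number of edges of color $\beta$ at $v$, and put
$$f(k)=3-\frac5{k+1}.$$

**Lemma 4.** *If at most two vertices are plain, then*
$$
\sum_v\ \sum_{\beta:\,k_\beta(v)\ge1}f(k_\beta(v))>39 .
$$

*Proof.* A plain vertex contributes $3-5/13$. At any other vertex, the positive degrees partition 12 into $r\ge2$ parts. We show that such a vertex contributes at least $37/12$.

- If $r=2$, convexity gives at least $6-5/2-5/12=37/12$.
- If $r\ge7$, the contribution is at least $7f(1)=7/2$.
- If $3\le r\le6$ and two parts exceed one, it is at least $2f(2)+f(1)=19/6$.
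- If $3\le r\le6$ and only one part exceeds one, it is at least $f(7)+2f(1)=27/8$.

The total is therefore at least $39+11/12-10/13>39$. $\square$

**Proof of Theorem 1(b).** With known poses, call a configuration of $K$ points *regular* if the points are distinct. With unknown poses, call it regular if their norms are distinct and any three are linearly independent. Regular configurations form an open set of full measure. In a regular configuration, an atom is identified by its position or its norm, respectively, and $q$ is a submersion at every pair of distinct atoms.

For $a=a^0+c$, let $T$ consist of those $t$ for which $a(t)$ is regular and
$$
q(a_i(t),a_j(t))\ne q(a_k(t'),a_\ell(t')) \tag{6}
$$
whenever $t'\ne t$, $a(t')$ is regular, $i\ne j$ and $k\ne\ell$. Condition (R1) holds by construction. The set of pairs $(c,t)$ with $t\in T$ is Borel, because the pairs that violate (6) form a countable union of compact sets.

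*Step 1: $T$ has full measure.* Fix $t$. For almost every $c$, the configuration $a(t)$ is regular. By interpolation, $c(t')$ can be varied freely while $c(t)$ is held fixed. Equality in (6) thus imposes $D$ independent equations on the $d<D$ coordinates of $t'$. By Lemma 3, $t\in T$ for almost every $c$. Fubini's theorem gives $\mu(T)=1$ for almost every $c$.

*Step 2: Patterns.* Consider a clique of 13 points, and color each of its 78 edges by the parameter of its witness. Let $t_1,\dots,t_b$ be the distinct colors, and let $V_\beta$ be the set of vertices incident to color $t_\beta$.

By regularity, each $u\in V_\beta$ has a label $j_\beta(u)$ that is the same for all its edges of that color. This labeling is injective. With known poses the points of the clique are distinct, and with unknown poses their norms are distinct. We call the partition of the edges, together with these labelings, the *pattern* of the clique. There are finitely many patterns.

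*Step 3: At least three plain vertices.* Plain vertices share edges, so they have a common color $t$, and every vertex is incident to this color. With known poses, every point of the clique is then an atom of $x_t$.

With unknown poses, three plain vertices have the same Gram matrix as their labeled atoms. They are thus the images of these atoms under some $g\in\mathrm O(3)$, and they form a basis of $\mathbb R^3$. Any other vertex $u$ has the same inner products with this basis as $ga_{j(u)}(t)$, so $u=ga_{j(u)}(t)$. In both settings the clique satisfies (R2).

*Step 4: At most two plain vertices.* We show that each such pattern occurs only for a null set of $c$. For each color, we select $m_\beta$ scalar equations that the clique must satisfy, with linearly independent gradients in the configuration $a(t_\beta)$, such that
$$
m_\beta-d\ \ge\ \sum_{u\in V_\beta}f(k_\beta(u)). \tag{7}
$$
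We will use that $k_\beta(u)+1\le|V_\beta|$, and hence $\sum_{u\in V_\beta}1/(k_\beta(u)+1)\ge1$.

With known poses, select the equations $a_{j_\beta(u)}(t_\beta)=u$ for $u\in V_\beta$. Then $m_\beta=3|V_\beta|$, and (7) follows from $d\le5$.

With unknown poses, put the vertices of $V_\beta$ in some order. For each $u$, select the equation that matches its squared norm with that of its labeled atom. Also select the equations that match its inner products with two earlier neighbors of color $\beta$, or with all of them if there are fewer than two.

The gradients of these equations in the atom labeled by $u$ are nonzero multiples of at most three distinct atoms. They are independent by regularity. The system is block triangular in the chosen order, so all of its gradients are independent.

In a uniformly random order, the number of earlier neighbors of a vertex of degree $k$ is uniform on $\{0,\dots,k\}$. The expected number of equations at this vertex is therefore
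$$1+\frac{2k-1}{k+1}=3-\frac3{k+1}.$$
Choose an order for which the total is at least its expectation. Then (7) follows from $d\le2$.

Now regard the selected equations as equations in $c$, the parameters $t_\beta$ and the 13 points. We work on the open set where the $t_\beta$ are distinct and the $a(t_\beta)$ are regular. Since $b\le78$, the map $c\mapsto(c(t_1),\dots,c(t_b))$ is onto. The full system therefore has a surjective derivative in $c$. It has $bd+39$ other unknowns, and by (7) and Lemma 4,
$$\sum_\beta m_\beta>bd+39 .$$
Lemma 3 excludes the pattern for almost every $c$. This proves (R2). $\square$

### A.3. Sample complexity

The following bound is the standard moment-matching argument [9].

**Lemma 5.** *Suppose the clean images of two ensembles have equal moments of orders $1,\dots,m$, conditionally on the pose if it is known. Distinguishing the ensembles requires $n\ge c\sigma^{2m+2}$, where $c>0$ depends only on $h$ and $m$.*

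*Proof.* Condition on the pose if it is known, and subtract the common mean. The centered clean images $z,z'$ have norm at most $H=2\|h\|$, and their moments still agree through order $m$. Let $\Lambda,\Lambda'$ be the likelihood ratios of the two noisy images against pure noise. Jensen's inequality gives $\Lambda'\ge e^{-H^2/2\sigma^2}$.

Under pure noise, the product of the likelihood ratios of two fixed shifts $z,z'$ has mean $e^{\langle z,z'\rangle/\sigma^2}$. Expanding the exponential gives
$$
\mathbb E(\Lambda-\Lambda')^2=\sum_{k>m}\frac{\|\mathbb Ez^{\otimes k}-\mathbb Ez'^{\otimes k}\|^2}{k!\,\sigma^{2k}}\le4\sum_{k>m}\frac{H^{2k}}{k!\,\sigma^{2k}} .
$$
The $\chi^2$ divergence of one image, and hence its Kullback–Leibler divergence, is $O(\sigma^{-2m-2})$. Additivity over images and Pinsker's inequality complete the proof. $\square$

**Proof of Theorem 2.** The function $\langle P_Rx,f_k\rangle$ is jointly continuous in $(R,x)$ and bounded by $\|h\|$. Hence
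$$
\rho(\nu)=\sum_r2^{-r}|m_r(\nu)-m_r(\nu_*)|
$$
is continuous on the compact space of ensembles. By Lemma 1 and Theorem 1(a), it vanishes only where $\mathcal W(\nu,\nu_*)=0$. It therefore has a positive lower bound, independent of $\sigma$, on the set where $\mathcal W(\nu,\nu_*)\ge\epsilon/2$.

Each $Z_r$ has variance $O(\sigma^4)$, uniformly in $r$. The definition (4) gives
$$
\mathbb E\rho(\hat\nu)\le2\sum_r2^{-r}\,\mathbb E|\bar Z_r-m_r(\nu_*)|+\frac1n=O(\sigma^2/\sqrt n).
$$
Part (a) follows from Markov's inequality and the bound $\mathcal W\le2$.

The lower bound in (b) is Lemma 5 with $m=1$. By (R1), distinct parameters in $T$ give distinct $G$-orbits of volumes. So $\nu_*$ is not equivalent to a rigid ensemble unless $\mu$ is a point mass. $\square$

**Proof of Theorem 3.** Apply Theorem 1(b) with $a^0=0$ and the normalized volume measure. The set $T$ defined by (6) is then semialgebraic and has full volume. The closure $N$ of $\mathcal M\setminus T$ thus has dimension less than $d$, and it can be covered by $O(\delta^{1-d})$ balls of radius $\delta$ [24]. The compact set
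$$T_\delta=\{t\in\mathcal M:\operatorname{dist}(t,N)\ge\delta\}$$
therefore satisfies $\mu(\mathcal M\setminus T_\delta)=O(\delta)$.

Let $E^\delta_{ij}$ and $E^\delta$ be the edge sets of $T_\delta$, and put $\Sigma=\Delta\cup E^\delta$. The complement of $\Sigma$ has $C_*$-measure $O(\delta)$. Throughout, $\delta$ is small, and implied constants do not depend on $\delta$ or $\nu$.

*Step 1: Polynomial separation.* A positive semialgebraic function of $\delta$ is bounded below by a power of $\delta$ near zero [23, Section 2.6]. It follows that there are integers $A\ge1$ and $A'>A+1$ with these properties:

- (i) The sets $\Delta$ and $E^\delta_{ij}$ are pairwise at distance at least $\delta^A$.
- (ii) Points of $E^\delta_{12}$ at distance less than $\delta^A$ have witness parameters within $\delta$.
- (iii) Take at most $K+1$ points of $B$ such that every pair of distinct points lies within $\delta^{A'}$ of $E^\delta$. Moving each point by at most $\delta^{A+1}$ turns them into a clique for $T_\delta$ of the same size.

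For (i), use the distances between these disjoint compact sets. For (ii), minimize the distance between two edges whose parameters are at least $\delta$ apart. For (iii), consider the tuples at distance at least $\delta^{A+1}$ from every clique of the same size, and minimize the largest distance of a pair from $E^\delta$. Each minimum is positive by compactness, or is taken over an empty set. Each is semialgebraic in $\delta$ by the Tarski–Seidenberg theorem.

*Step 2: Rounding to a clique.* Suppose $W_1(C_\nu,C_*)\le\delta^{A'+1}$. Draw $x\sim\nu$, and then draw $J=\lceil\delta^{-1/4}\rceil$ independent points from $x$. By [25], their empirical measure $x^J$ satisfies
$$\mathbb E\,W_1(x,x^J)=O(J^{-1/3})=O(\delta^{1/12}).$$

The $G$-invariant function $\min\{1,\delta^{-A'}\operatorname{dist}(\cdot,\Sigma)\}$ has integral $O(\delta)$ against $C_*$, and hence also against $C_\nu$. By a union bound, with probability $1-O(\delta^{1/2})$ all pairs of sample points lie within $\delta^{A'}$ of $\Sigma$.

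On this event, (i) shows that two sample points are either within $2\delta^{A'}$ or at least $\delta^A/2$ apart. The sample therefore splits into clusters, and (iii) applies to their representatives. There are at most $K$ clusters, since no clique has $K+1$ points. Moving each sample point by $O(\delta^{A+1})$ thus turns $x^J$ into a volume $x'$ supported on a clique for $T_\delta$. Off this event, let $x'$ be a point mass.

*Step 3: Rounding preserves the relevant moments.* Let $\varphi$ be either $Y$ or $\mathbf 1_{E_{12}}F(\tau)$, where $F$ is 1-Lipschitz and $|F|\le1$. Define
$$
\tilde\varphi(e)=\min\Big\{1,\ \inf_{e'\in\Sigma}\big(\varphi(e')+2\delta^{-A}|e-e'|\big)\Big\}.
$$
This function is $G$-invariant, bounded by one in absolute value, and $2\delta^{-A}$-Lipschitz. By (i) and (ii), it differs from $\varphi$ by at most $\delta$ on $\Sigma$. Consequently,
$$
\begin{aligned}
\mathbb E\iint\varphi\,dx'dx'&=\mathbb E\iint\tilde\varphi\,dx^Jdx^J+O(\delta^{1/2})\\
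&=\int\tilde\varphi\,dC_\nu+O(\delta^{1/4})\\
&=\int\varphi\,dC_*+O(\delta^{1/4}).
\end{aligned}\tag{8}
$$
The error in the second line accounts for the diagonal terms of the empirical measure, which have total weight $1/J$.

*Step 4: Applying the certificate.* Taking $\varphi=Y$ in (8) gives $\mathbb E\Phi(x')=O(\delta^{1/4})$. By Lemma 2, $x'$ has at most 12 atoms with probability $O(\delta^{1/4})$. In that case, assign it an arbitrary fixed parameter $t$. Otherwise it has the form given in Lemma 2, with $\max_j|z_j-1|=O(\sqrt{\Phi(x')})$. Hence
$$
\mathbb E\min_gW_1(x',gx_t)=O(\delta^{1/8}).
$$

For $\varphi=\mathbf 1_{E_{12}}F(\tau)$, a volume of that form has $\iint\varphi\,dx'dx'=z_1z_2w_1w_2F(t)$. So (8) gives
$$\Big|\mathbb EF(t)-\int F\,d\mu\Big|=O(\delta^{1/8}),$$
uniformly in $F$. By Kantorovich duality, the law of $t$ is within $O(\delta^{1/8})$ of $\mu$ in $W_1$. Since $t\mapsto x_t$ is Lipschitz, the triangle inequality yields $\mathcal W(\nu,\nu_*)=O(\delta^{1/12})$. As $\mathcal W\le2$, this proves (5) with $\gamma=1/(12A'+12)$.

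*Step 5: Estimating the pair measure.* Let $\kappa$ be a Schwartz probability density on $\mathbb R^6$ whose Fourier transform is supported in the unit ball. For $\Omega\ge1$, put $\kappa_\Omega=\Omega^6\kappa(\Omega\,\cdot)$. For $e\in\mathbb R^6$, let $F_e$ be the $G$-average of $\kappa_\Omega(e-\cdot)$, so that
$$(C_**\kappa_\Omega)(e)=\mathbb E\iint F_e\,dx_t\,dx_t .$$

The linear Blaschke–Petkantschin formula [26, Theorem 7.2.1] states that, for integrable $\Psi$ and an absolute constant $c_0$,
$$
\int_{\mathbb R^6}\Psi=c_0\int_{\mathrm{SO}(3)}\int_{\mathbb R^4}\Psi(R^{-1}k,R^{-1}k')\,|k\times k'|\,dk\,dk'\,dR .
$$
Combine this with Parseval's identity and (1). It follows that $(C_**\kappa_\Omega)(e)$ is the expectation of a quadratic form in the clean image. Up to a constant, its Fourier kernel is
$$
\frac{|k\times k'|\ \overline{\hat F_e}(R^{-1}k,R^{-1}k')}{\hat h(k)\,\hat h(k')} .
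$$
With unknown poses, this kernel does not depend on $R$. Its $L^2$ norm is $O(\Omega^{2\lambda+4})$. Evaluate the form on each noisy image, with the noise-by-noise term centered, and average over the images. This gives an unbiased estimate with standard deviation $O(\sigma^2\Omega^{2\lambda+4}/\sqrt n)$, uniformly in $e$.

Choose $\tilde\nu$ to minimize, to within $1/n$, the $L^1$ distance between $C_\nu*\kappa_\Omega$ and this estimate on $\{|e|\le3\}$. A 1-Lipschitz function on $B\times B$ that vanishes at the origin extends to a bounded, $O(1)$-Lipschitz function supported in that ball. Testing against such functions gives
$$
\mathbb E\,W_1(C_{\tilde\nu},C_*)=O\big(\Omega^{-1}+\sigma^2\Omega^{2\lambda+4}/\sqrt n\big).
$$
Take $\Omega=(n/\sigma^4)^{1/(4\lambda+10)}$, and apply (5) and Jensen's inequality. $\square$

### A.4. The dimension barrier

**Lemma 6.** *Let $U\subset\mathbb R^d$ be nonempty and open, and let $F_1,\dots,F_N:U\to\mathbb R^r$ be smooth. Let $\Xi:\mathbb R^e\to\mathbb R^r$ be a polynomial map, with $e<d$. There is a nonzero real function $\phi\in C_c^\infty(U)$ such that*
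$$
\int\phi(t)\exp\big(-i\,\Xi(\zeta)\cdot F_\ell(t)\big)\,dt=0\qquad\text{for all }\ell\text{ and all }\zeta\in\mathbb R^e.
$$

*Proof.* For $|\alpha|\le k$, applying $\partial_t^\alpha$ multiplies the exponential by a polynomial $p_{\alpha,\ell}(t,\zeta)$. This polynomial has degree $O(k)$ in $\zeta$, with coefficients that are smooth in $t$. At a fixed $t$, consider the identities
$$\sum_{|\alpha|\le k}c_\alpha\,p_{\alpha,\ell}(t,\cdot)=0,\qquad \ell=1,\dots,N.$$
They amount to $O(k^e)$ real linear equations in $\binom{k+d}{d}$ real unknowns. For large $k$, they have a nonzero solution at every $t$.

Near a point where this linear system has maximal rank, its rank is constant. We can therefore choose a smooth nonvanishing solution $c_\alpha(t)$ there. The nonzero operator $\mathcal L=\sum_\alpha c_\alpha\partial^\alpha$ annihilates all of the exponentials. Its formal adjoint is also nonzero, so $\phi=\mathcal L^*\chi\ne0$ for some real bump function $\chi$ supported in this neighborhood. Integration by parts gives the claim. $\square$

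**Proof of Theorem 4.** Shrink $U$ to an interior coordinate chart. In each part we obtain $\phi$ from Lemma 6 and set $\mu'=\mu+\eta\,\phi\,dt$. The choice $\zeta=0$ will give $\int\phi=0$, so $\mu'$ is a probability measure for small $\eta>0$. Since $t\mapsto x_t$ is injective modulo $G$ on $U$, the ensembles defined by $\mu$ and $\mu'$ are inequivalent.

For (a), use the maps $q(a_i,a_j)$ for all $i$ and $j$, including $i=j$. Let $\Xi$ be the identity on $\mathbb R^D$, which is allowed because $D<d$. Each of these maps then has the same law under $\mu$ and $\mu'$. The $G$-average of a point mass at $(u,v)$ depends only on $q(u,v)$, so the pair measures agree. Lemmas 1 and 5 give the bound on $n$.

For (b), use the maps $(a_{j_1},\dots,a_{j_m})$ for all choices of indices. Define $\Xi=(\xi_1,\dots,\xi_m)$ by
$$
\xi_\ell=(\zeta_\ell,\ \zeta'_\ell,\ \zeta_0\zeta_\ell+\zeta'_0\zeta'_\ell),\qquad \ell=1,\dots,m.
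$$
This map has $2m+2<d$ variables. Its image is dense among the $m$-tuples of frequencies that lie in a common plane through the origin. By continuity, $\mathbb E\prod_\ell\hat x_t(\xi_\ell)$ is the same under $\mu$ and $\mu'$ for all such tuples. Setting some $\xi_\ell$ to zero gives the lower orders. By (1), the image moments through order $m$ agree in every pose, and Lemma 5 applies. $\square$
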